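# THE BERNOULLI TWO-ARMED BANDIT IN NEARLY CUBIC TIME

Claude

*Autonomous unpublished manuscript*

Two Bernoulli arms with independent priors are pulled $n$ times in all, and the expected number of successes is to be maximized, without discounting. Backward induction takes order $n^4$ operations and order $n^3$ storage. For any priors not concentrated on $\{0,1\}$, it is shown that an exactly optimal strategy, its worth, and the distribution of its final outcome can be found in $O(n^3\log^2 n)$ arithmetic operations. For arbitrary independent priors, a strategy within $\varepsilon$ of optimal can be found in $n^3\operatorname{polylog}(n/\varepsilon)$ bit operations with only $n^2\operatorname{polylog}(n/\varepsilon)$ bits of working storage. The reason is that Berry's recursion for the advantage of one arm splits into one-dimensional linear recursions, which interact at no more than $\binom{n+1}{3}$ states.

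## 1. Introduction and statement of the problem

A right arm and a left arm yield successes with unknown probabilities $\rho$ and $\lambda$. These are a priori independent, with distributions $R$ and $L$, and given their values all outcomes are independent. A total of $n\ge2$ pulls is made, each result being seen before the next arm is chosen. The *worth* of a strategy is its expected number of successes.

A *record* of the right arm is a pair $z=(i,r)$, meaning $r$ successes in $i$ pulls. A success changes it to $\sigma z=(i+1,r+1)$ and a failure to $\varphi z=(i+1,r)$. Records of the left arm are written $w=(j,l)$, and $o=(0,0)$ is the empty record. A *state* is a pair $(z,w)$, and its *stage* is $k=i+j$. Put

$$\nu_R(z)=\int\rho^r(1-\rho)^{i-r}\,dR(\rho),\qquad \rho_z=\frac{\nu_R(\sigma z)}{\nu_R(z)},$$

$$T_Rf(z,w)=\rho_z f(\sigma z,w)+(1-\rho_z)f(\varphi z,w),$$

and define $\nu_L$, $\lambda_w$ and $T_L$ symmetrically. Until Section 7 it is assumed that neither prior is concentrated on $\{0,1\}$, so that every $\nu$ is positive. In the excluded case only $O(n^3)$ states have positive probability, and no special method is needed.

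The maximal worth $W(z,w)$ of the remaining pulls vanishes at stage $n$. At earlier stages

$$W=\max\{\rho_z+T_RW,\ \lambda_w+T_LW\}.\tag{1.1}$$

Solving (1.1) directly means visiting $\binom{n+3}{4}$ states while holding order $n^3$ values. Berry (1972, Section 1) named this four-dimensionality, and the storage it demands, as the first obstacle to using (1.1). Later implementations, among them those of Hardwick and Stout (1999), Jacko (2019), and Pilarski, Pilarski and Varró (2021), reach much larger $n$ but have the same orders of growth. Jacko, for instance, obtains the complete strategy for $n=1440$ in 32 gigabytes. The published alternatives either change the objective, as with the discounted index of Gittins and Jones (1974), or are asymptotic, as in Lai (1987) and Zhu, Izzo and Ying (2022).

The results here remove a factor of $n$, apart from logarithms.

1. An exactly optimal decision for every state, and the optimal worth, can be found in $O(n^3\log^2n)$ arithmetic operations (Theorem 4.1). The decisions are delivered as a table of $\binom{n+2}{3}$ cutoffs, so the cost is within a factor $O(\log^2n)$ of the cost of writing that table.
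2. The same number of operations gives the coefficients that determine, for every $(\rho,\lambda)$, the distribution of the final state under this strategy (Theorem 5.1).
3. If a loss of $\varepsilon$ is allowed, the working storage falls to $n^2\operatorname{polylog}(n/\varepsilon)$ bits, with $n^3\operatorname{polylog}(n/\varepsilon)$ bit operations (Theorem 7.1).

That the optimal strategy can be described by cutoffs follows from Berry's work. The difficulty is to find them without computing the values at the states in between.

The starting point is Berry's equation (3.7), a related form of which occurs in Fabius and van Zwet (1970). It is used together with his monotonicity and stay-on-a-winner theorems. The closest algorithmic work is that of Ahmad *et al.* (2023), who use fast convolution to follow the single free boundary of an American option in one space dimension. Lemma 4.1 is a variant of their divide-and-conquer method and of on-line multiplication (Fischer and Stockmeyer (1974)). The new point is that the bandit consists of order $n^2$ such problems whose total interaction is small. Section 6 draws on two ideas from numerical analysis: summarizing a cluster of sources by its moments (Greengard and Strain (1991)), and keeping older information on coarser scales (Schädle, López-Fernández and Lubich (2006)).

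In Sections 4 and 5, arithmetic, comparison and indexing have unit cost, and the constants of the fast Fourier transform are available. Two polynomials of degree $h$ are then multiplied in $O(h\log h)$ operations. Section 7 counts bits on a random access machine. All implied constants are absolute.

## 2. The advantage function

This section collects the facts needed about the advantage of the right arm,

$$\Delta=(\rho_z+T_RW)-(\lambda_w+T_LW).$$

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. At stage $n-1$, $\Delta=\rho_z-\lambda_w$. At earlier stages, substitute $W=\lambda_w+T_LW+\Delta^+$ in $T_RW$ and $W=\rho_z+T_RW+\Delta^-$ in $T_LW$. Since $T_R$ and $T_L$ commute, this gives Berry's recursion

$$\Delta=T_R\Delta^+-T_L\Delta^-.\tag{2.1}$$

A slightly more general recursion will be needed. Given *thresholds* $\eta_0,\dots,\eta_{n-1}\ge0$, define at stage $k$

$$X=\begin{cases}\rho_z-\lambda_w,&k=n-1,\\ T_RP-T_LQ,&k<n-1,\end{cases}\qquad P=(X-\eta_k)^+,\quad Q=(-X-\eta_k)^+,\quad D=P-Q.\tag{2.2}$$

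By induction $0\le P,Q\le1$. When all thresholds vanish, $D=\Delta$. Interchanging the arms interchanges $P$ and $Q$, so each statement below has a mirror image.

The first lemma adapts parts of Berry's Theorems 5.1 and 6.1 to (2.2).

**LEMMA 2.1.** *At every state $(z,w)$ of stage $k\le n-2$,*

$$\min\{D(\sigma z,w),D(z,\varphi w)\}\ \ge\ \max\{D(\varphi z,w),D(z,\sigma w)\},\tag{2.3}$$

$$P(\sigma z,w)\ \ge\ T_RP(z,w)\ \ge\ P(z,w)+\eta_k\mathbf 1\{P(z,w)>0\}.\tag{2.4}$$

*In particular, for fixed $i$ and $j$, $D$ is nondecreasing in $r$ and nonincreasing in $l$.*

**PROOF.** Treat $k$ in (2.2) as a free index. This defines $D_k$ on all pairs of records, with $D(z,w)=D_{i+j}(z,w)$.

Call $f$ *increasing* if $f(\sigma z)\ge f(z)\ge f(\varphi z)$ for all $z$. The function $\rho_z$ is increasing by the Cauchy–Schwarz inequality. If $f$ is increasing, then

$$T_Rf(\sigma z)\ge\rho_zf(\sigma\sigma z)+(1-\rho_z)f(\sigma\varphi z)\ge T_Rf(z),$$

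and likewise $T_Rf(z)\ge T_Rf(\varphi z)$. The operator $T_L$ also preserves the property, because its weights do not involve $z$. By backward induction $P_k$, $-Q_k$ and $D_k$ are increasing in $z$. Symmetrically, $-D_k$ is increasing in $w$.

Thus $D_{k+1}(z,w)$ lies between the two sides of (2.3). The first inequality in (2.4) follows from (2.3), and the second from (2.2). □

Let $a_R(z)=\binom ir\nu_R(z)$, the prior probability of $r$ successes in $i$ right pulls, and define $a_L$ symmetrically. Put

$$\omega(z,w)=a_R(z)a_L(w),\qquad \|f\|_k=\sum_{i+j=k}\ \sum_{r,l}\omega(z,w)|f(z,w)|.$$

The weights of stage $k$ sum to $k+1\le n$. Since $T_R$ and $T_L$ are conditional expectations,

$$\|T_Rf-T_Lg\|_k\le\|f\|_{k+1}+\|g\|_{k+1}.\tag{2.5}$$

**LEMMA 2.2.** *The optimal worth is*

$$W(o,o)=n\rho_o+\sum_{z:\,i<n}a_R(z)\Delta^-(z,o).\tag{2.6}$$

*If every threshold is at most $2\eta$, then the strategy which pulls right exactly when $D>0$ loses at most $2\eta n^3$. Also, replacing $\Delta^-$ by $Q$ changes the right side of* (2.6) *by at most $2\eta n^3$.*

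**PROOF.** Telescoping (1.1) shows that the loss of any strategy is the expected sum of $\Delta^-$ over its right pulls and $\Delta^+$ over its left pulls. For the strategy which always pulls right, this is (2.6).

Since $|P-\Delta^+|+|Q-\Delta^-|=|D-\Delta|$, inequality (2.5) gives

$$\|D-\Delta\|_k\le\|D-\Delta\|_{k+1}+2\eta n,$$

the first term on the right being absent when $k=n-1$. Hence $\sum_k\|D-\Delta\|_k\le2\eta n^3$. This proves the last assertion.

Regard the outcomes of each arm as drawn in advance. It is then clear that no strategy visits $(z,w)$ with probability greater than $\omega(z,w)$. Where the stated strategy errs, $|\Delta|\le|D-\Delta|$. This proves the bound on its loss. □

## 3. The switching surface

The object of this section is to count the states at which the two terms of the recursion interact. For $i+j\le n-1$, define the *edge*

$$b(i,w)=\min\{r:\ P((i,r),w)>0\},$$

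with the value $i+1$ if there is no such $r$. By Lemma 2.1, $P>0$ exactly when $r\ge b(i,w)$. The edges of $Q$ are defined symmetrically.

**LEMMA 3.1.** *For any thresholds, the following hold.*

(a) *For each $w$, the numbers $b(i,w)-b(i+1,w)+1$, $0\le i\le n-2-j$, are nonnegative and have sum at most $n$.*

(b) *For each $k\le n-2$,*

$$\sum_{w:\,j\le k}\big(b(k-j,\sigma w)-b(k-j,w)\big)^+\le n^2.$$

**PROOF.** Nonnegativity in (a) follows from (2.4), and the sum telescopes.

For (b), first note that $b(i,\varphi w)\le b(i,w)+1$. This is trivial unless $b=b(i,w)<i$. In that case $D((i+1,b+1),w)>0$ by (2.4), and then $D((i,b+1),\varphi w)>0$ by (2.3).

Also $b(i,\sigma w)\ge b(i,\varphi w)$. Each summand in (b) is therefore at most

$$b(i,(j+1,l+1))-b(i,(j+1,l))+1,\qquad i=k-j.$$

The sum over $l$ telescopes to at most $i+j+2\le n$, and there are at most $n$ values of $j$. □

For the rest of this section, and in the next two, all thresholds are zero. At stages $k\le n-2$ put $A=T_RP$, $B=T_LQ$ and $\kappa=\min(A,B)$. Then (2.1) reads

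$$P=T_RP-\kappa,\qquad Q=T_LQ-\kappa.\tag{3.1}$$

Apart from $\kappa$, the first equation is linear and leaves $w$ fixed, while the second is linear and leaves $z$ fixed. Call a state *contested* if $\kappa>0$ there.

**THEOREM 3.1.** *For each stage and each pair of failure counts $(i-r,\,j-l)$, at most one state is contested. Hence there are at most $\binom{n+1}{3}$ contested states.*

**PROOF.** By (2.3),

$$A(z,w)>0\iff\Delta(\sigma z,w)>0,\qquad B(z,w)>0\iff\Delta(z,\sigma w)<0.\tag{3.2}$$

List the states of stage $k+1$ having the given failure counts in order of increasing $r$. The consecutive pairs in this list are the pairs $(z,\sigma w),(\sigma z,w)$, where $(z,w)$ runs through the states of stage $k$ with those failure counts. By (2.3), $\Delta$ is nondecreasing along the list, so it passes from negative to positive at most once. The total is at most $\sum_{k=0}^{n-2}\binom{k+2}{2}=\binom{n+1}{3}$. □

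Call a state *right* if $\Delta>0$ and *left* otherwise, and let $\tau$ be the corresponding optimal strategy. It stays on a winner:

$$(z,w)\text{ right}\Rightarrow(\sigma z,w)\text{ right},\qquad(z,w)\text{ left}\Rightarrow(z,\sigma w)\text{ left}.\tag{3.3}$$

The first implication is (2.4). For the second, if $\Delta(z,\sigma w)>0$, then $B=0<A$ at $(z,w)$ by (2.3) and (3.2).

**REMARK.** Fix both failure counts, and consider the states with $s$ successes in all. By (2.3), the left states among them are those with $r<t_s$, for some $t_s\in\{0,\dots,s+1\}$. By (3.3), $t_{s+1}-t_s$ is $0$ or $1$. So $\tau$ can be recorded in $\binom{n+2}{3}$ bits, which is about 62 megabytes for $n=1440$.

## 4. The exact solution

In this section the linear parts of (3.1) are carried out implicitly, and only the contested states are handled one by one.

A *tape* is a sequence $f(r)$, $r\in\mathbb Z$, initially zero, together with a head resting on one entry. An *instruction* does one of four things. It moves the head one place, reads the entry under the head, overwrites that entry, or performs a *step*. A step replaces the whole sequence by

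$$Sf(r)=f(r)+f(r+1).$$

**LEMMA 4.1.** *Any $m\ge2$ instructions can be executed in $O(m\log^2m)$ operations and $O(m)$ storage. Each instruction may depend on the results of earlier ones, and $m$ need not be known in advance.*

**PROOF.** For $h$ a power of two, a *block of length $h$* is the following task. The entries of the current tape $f$ within distance $h$ of the head are given, and the next $h$ instructions are to be executed. The block returns the number $g$ of steps, the displacement $d$ of the head, and the correction

$$c=(\text{final tape})-S^gf.$$

The correction comes only from overwriting. It therefore vanishes at distance more than $h$ from the initial position of the head.

A block of length 1 is immediate. For length $2h$, first execute a block of length $h$, obtaining $g_1,d_1,c_1$ with $g_1+|d_1|\le h$. The tape is now $S^{g_1}f+c_1$. Its entries within distance $h$ of the new head involve only entries of $f$ within distance $h+|d_1|+g_1\le2h$ of the old head. They are found by one convolution with a row of binomial coefficients. Execute the second block, obtaining $g_2,d_2,c_2$, and return

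$$g_1+g_2,\qquad d_1+d_2,\qquad S^{g_2}c_1+c_2.$$

The cost satisfies $t(2h)\le2t(h)+O(h\log2h)$, and the storage is $O(h)$. On the zero tape a block of length $2h$ begins with a block of length $h$ on the zero tape. The length can thus be doubled whenever the current block is exhausted. □

**THEOREM 4.1.** *Suppose neither $R$ nor $L$ is concentrated on $\{0,1\}$. From the first $n$ moments of each, all edges $b(i,w)$ of the optimal strategy $\tau$, and the worth $W(o,o)$, can be found exactly in $O(n^3\log^2n)$ operations and $O(n^3)$ storage.*

**PROOF.** All $\nu_R(z)$ and $\nu_L(w)$ with $i,j\le n$ are obtained from the moments by $O(n^2)$ subtractions. Let an asterisk denote multiplication by $\nu_R(z)\nu_L(w)$. Then

$$A^*((i,r),w)=P^*((i+1,r),w)+P^*((i+1,r+1),w),$$

which is a step. The same holds for $B^*$ and $Q^*$ in the variable $l$.

Keep one tape for each $w$ and one for each $z$. The following will be true on completion of stage $k$. For each $w$ with $j\le k$, and $i=k-j$, tape $w$ holds $P^*((i,r),w)$ in places $r=0,\dots,i$. Its edge $b(i,w)$ is known, and its head rests there. The tapes $z$ hold $Q^*$ in the same way. Entries outside the stated ranges never influence those inside.

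At stage $n-1$ this is arranged by writing the positive and negative parts of

$$\Delta^*=\nu_R(\sigma z)\nu_L(w)-\nu_R(z)\nu_L(\sigma w).$$

This takes $O(n^3)$ instructions.

To pass from stage $k+1$ to stage $k$, perform one step on each tape still in use. Tape $w$ now holds $A^*$, which is positive exactly for

$$r\ge s=\max\{b(i+1,w)-1,\,0\}.$$

By (3.2) and monotonicity in $r$, $B$ is positive on an initial range of values of $r$. The contested states on tape $w$ therefore form an interval $s\le r<s+m_w$, possibly empty. Whether $B>0$ at a given state is decided by one comparison with a known edge of $Q$ at stage $k+1$. So the interval is found in $O(1+m_w)$ operations. The same applies to the tapes $z$.

Sweep each head over its interval and copy out the entries. Both $A^*$ and $B^*$ are then known at every contested state. In a second sweep, subtract $\min(A^*,B^*)$ from both. By (3.1) the tapes now hold $P^*$ and $Q^*$. The new edge on tape $w$ is the first place in its interval with a positive entry, or $s+m_w$ if there is none. Move the head there, and treat the tapes $z$ likewise.

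At each stage, a tape receives $O(1)$ instructions, plus $O(1)$ for each contested state on it. There are $O(n^2)$ tapes, so by Theorem 3.1 there are $O(n^3)$ instructions in all. Apply Lemma 4.1 to each tape, suspending its computation between instructions.

Finally, read $Q^*(z,o)$ from tape $z$ at stage $i$. Since $a_R(z)Q(z,o)=\binom irQ^*(z,o)$, formula (2.6) gives the worth. □

**REMARK.** The saving does not come from the use of long numbers. Suppose the moments have a common denominator of $O(n)$ bits, as they do for uniform priors. Each tape undergoes at most $n$ steps, so after clearing denominators every entry and correction is an integer of $O(n)$ bits. If the convolutions are done by fast integer multiplication, the method uses $n^4\operatorname{polylog}n$ bit operations. Exact backward induction with such numbers uses order $n^5$.

## 5. The distribution of the final state

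The power of a test, the bias of an estimate and the number of pulls on the inferior arm are all determined by the distribution of the state at stage $n$. Given $\rho$ and $\lambda$, the strategy $\tau$ ends at $(z,w)$ with probability

$$\Gamma(z,w)\,\rho^r(1-\rho)^{i-r}\lambda^l(1-\lambda)^{j-l},$$

where $\Gamma(z,w)$ is the number of histories of $\tau$ ending there. Hardwick and Stout (1999) compute these counts by a forward induction over all states. That induction also splits.

**THEOREM 5.1.** *Under the assumptions of Theorem* 4.1, *all the counts $\Gamma(z,w)$ at stage $n$ can be found in $O(n^3\log^2n)$ operations.*

**PROOF.** Regard the outcomes of each arm as drawn in advance, and let $N_k$ be the number of right pulls among the first $k$. Let $i+j=k<n$. The event $N_{k+1}\ge i+1$ says that the $(i+1)$st right pull comes before the $(j+1)$st left pull. It is determined by the first $i$ right outcomes and the first $j$ left outcomes. Let $G(z,w)$ be the number of such pairs of outcome sequences, with records $z$ and $w$, for which it occurs.

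For $k\le n$, the numbers of pairs with records $z,w$ for which $N_k\ge i$ and $N_k\ge i+1$ are, respectively,

$$G_R(z,w)=G((i-1,r),w)+G((i-1,r-1),w),$$

$$G_L(z,w)=G(z,(j-1,l))+G(z,(j-1,l-1)).$$

Here impossible records contribute zero, except that $G_R(o,w)=\binom jl$. Thus $\Gamma=G_R-G_L$ at stage $n$.

If $(z,w)$ is right, then $N_{k+1}\ge i+1$ is equivalent to $N_k\ge i$. If it is left, it is equivalent to $N_k\ge i+1$. Hence

$$G=G_R\ \text{ at right states},\qquad G=G_L\ \text{ at left states}.\tag{5.1}$$

Work forward, using tapes with the reflected step $f(r)+f(r-1)$. Tape $w$ starts at stage $j$ with $\binom jl$ in place 0, and is to be correct at right states. Tape $z$ starts at stage $i$ with zero, and is to be correct at left states. On each tape the place where the two kinds of state meet is obtained from Theorem 4.1, by binary search if necessary.

Call a left state $(z,w)$ *transitional* if $(\sigma z,w)$ is right. Call a right state transitional if $(z,\sigma w)$ is left. At each stage, copy $G$ at every transitional state from the tape on which it is correct to the other tape. Then perform a step on all tapes.

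If a right state is reached from a left state by a right pull, that left state is transitional, by (2.3). The mirror statement also holds, and places corresponding to impossible records remain zero. So (5.1) shows that the tapes stay correct.

By (3.3) and the telescoping in Lemma 3.1(a), there are $O(n^3)$ transitional states. By monotonicity, those in the current row of a tape form an interval adjoining or containing the meeting place. The next meeting place is within one place of this interval, or of the old meeting place if the interval is empty. Therefore $O(n^3)$ instructions suffice, including those which read out all of stage $n-1$. Lemma 4.1 completes the proof. □

## 6. Compression of a tape

The tapes of Section 4 hold order $n^3$ numbers together. This section shows that, if a small error is allowed, the part of a tape which evolves linearly can be kept in polylogarithmic storage.

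The *urn chain* $(Z_t)$ moves from the record $z=(i,r)$, at time $i$, to $\sigma z$ with probability

$$p_z=\frac{r+1}{i+2},$$

and otherwise to $\varphi z$. This is the process of records under the uniform prior. Throughout the section $q$ is an integer with $q\ge C_0\log n$, where $C_0$ is a sufficiently large absolute constant. For $h\ge1$ put

$$v_h(x)=1+hx(1-x),\qquad\theta_h(x)=\int_0^xv_h(y)^{-1/2}\,dy.$$

The scale $\theta_h$ allows fluctuations over about $h$ pulls to be bounded uniformly, even near $0$ and $1$.

**LEMMA 6.1.** *Start the urn chain at $z=(i,r)$, and let $h\le i+2$ be a positive integer. With probability at least $1-2e^{10-q}$,*

$$|\theta_h(p_{Z_t})-\theta_h(p_z)|\le\frac q{i+2}\qquad\text{for all }i\le t\le i+4h.$$

*If also $4h\ge i+2$, the same holds with all $t\ge i$.*

**PROOF.** Given $p=p_{Z_t}$, the next increment of $p_{Z_t}$ has mean zero, variance $p(1-p)/(t+3)^2$, and absolute value at most $1/(t+3)$. Over this increment $v_h$ changes by at most 1. As $v_h\ge1$, it stays above $v_h(p)/2$. On that range

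$$\theta_h'\le1,\qquad(\theta_h')^2\le2/v_h(p),\qquad|\theta_h''|\le h/v_h(p).$$

The increment $Y$ of $(i+2)\theta_h(p_{Z_t})$ therefore satisfies, conditionally on the past,

$$|Y|\le1,\qquad|EY|\le\frac{i+2}{2(t+3)^2},\qquad EY^2\le\frac{2(i+2)^2}{h(t+3)^2}.$$

In both cases of the lemma, the sum of $(t+3)^{-2}$ over the increments concerned is at most $4h/(i+2)^2$. The last two bounds thus sum to at most $2$ and $8$. Since $e^y\le1+y+y^2$ for $|y|\le1$, one has $Ee^{\pm Y}\le\exp(|EY|+EY^2)$. The maximal inequality for nonnegative supermartingales, applied with each sign, gives the result. □

Let $1\le h\le N$ and $0\le s\le N$. Put

$$x=s/N,\qquad m=\big\lfloor\sqrt{hx(1-x)}\big\rfloor.$$

The *$h$-cell* beginning at $(N,s)$ consists of the records $(N,s),\dots,(N,s+m)$. Note that $m^2\le\min(s,N-s)$. Write $\beta_t$ for the binomial probability function with parameters $t$ and $x$, extended by zero to $\mathbb Z$. Write $\nabla$ for the forward difference, and $K(z,z')$ for the probability that the urn chain passes from $z$ to $z'$.

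**LEMMA 6.2.** (a) *The value of $\theta_h(p)$ increases by at least $1/(2N+4)$ from the beginning of an $h$-cell to the beginning of the next.*

(b) *Given numbers $u_0,\dots,u_m$ bounded in absolute value by $M$, put*

$$\mu_d=\sum_{y=0}^m\binom yd\frac{u_y}{\beta_N(s+y)},\qquad0\le d<q.\tag{6.1}$$

*For every $z=(i,r)$ with $g=N-i\ge h$, the sum $\sum_yK(z,(N,s+y))\,u_y$ differs from*

$$\frac{i+1}{N+1}\,\beta_i(r)\sum_{d<q}\mu_d\,\nabla^d\beta_g(s-r)\tag{6.2}$$

*by at most $6(N+1)^2Me^{-q}$.*

**PROOF.** (a) The interval of values of $p$ has length $(m+1)/(N+2)$, and lies within $(m+2)/(N+2)$ of $x$. On it

$$v_h\le v_h(x)+m+2\le4(m+1)^2,$$

so that $\theta_h'\ge1/(2m+2)$.

(b) The transition probabilities are

$$K(z,(N,s+y))=\frac{i+1}{N+1}\,\frac{\binom ir\binom g{s+y-r}}{\binom N{s+y}}=\frac{i+1}{N+1}\,\frac{\beta_i(r)\,\beta_g(s+y-r)}{\beta_N(s+y)}.$$

If $m=0$, then (6.2) is exact. Suppose $m\ge1$. Since $s$ is a mode of $\beta_N$, $\beta_N(s)\ge1/(N+1)$. For $y\le m$,

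$$\frac{\beta_N(s+y)}{\beta_N(s)}=\prod_{t=0}^{y-1}\frac{1-t/(N-s)}{1+(t+1)/s}\ge\prod_{t=0}^{m-1}\frac{1-t/m^2}{1+(t+1)/m^2}\ge\frac1{2e}.$$

Thus $1/\beta_N(s+y)\le6(N+1)$.

Formula (6.2) results from replacing $\beta_g(s-r+y)$ by the first $q$ terms of its Newton series in $y$. The remainder is at most $\binom yq\sup|\nabla^q\beta_g|$.

For $\xi$ on the unit circle and $\zeta=|\xi-1|$, one has $|1-x+x\xi|^2=1-x(1-x)\zeta^2$. Since $gx(1-x)\ge m^2$, Fourier inversion gives

$$\sup|\nabla^q\beta_g|\le\sup_{\zeta\ge0}\zeta^qe^{-m^2\zeta^2/2}=\Big(\frac q{em^2}\Big)^{q/2}.$$

As $\binom yq\le(em/q)^q$, the remainder is at most $(e/q)^{q/2}\le e^{-q}$. Summing over the at most $N+1$ values of $y$ proves (b). □

Now let $I<n$, and let $u$ be a function on the records with $i\le I$, with $|u|\le M$. Let integers $e_i\in[0,i+1]$ be given, and call $(i,r)$ *free* if $r\ge e_i$. Consider three conditions.

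- **(i)** At every free record with $i<I$, $u(z)=p_zu(\sigma z)+(1-p_z)u(\varphi z)$.
- **(ii)** At every free record with $i=I$, $u=u_*$. Here $|u_*|\le M$, and $u_*$ satisfies the equation in (i) at all records with $i<I$.
- **(iii)** From every free record $(i,r)$, and for every $N\in[i,I]$, the urn chain is free at time $N$ with probability greater than $2e^{10-q}$.

The rows are presented in the order $i=I,I-1,\dots,0$. With row $i$ comes the number $e_i$. Values of $u_*$, and values of $u$ at nonfree records of row $i+1$, are then supplied on request, with error at most $Me^{-q}$.

**LEMMA 6.3.** *Under* (i)–(iii), *it suffices to keep $O(q^3)$ numbers of $O(q^2)$ bits for the following purpose. After row $i$ has been presented, $u$ can be evaluated at any free record of that row, with error $O(n^3qMe^{-q})$, in $O(q^3)$ operations. Processing all the rows takes $O(nq^4)$ operations. The conclusion for row $i$ uses the hypotheses only in rows $i,\dots,I$.*

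**REMARK.** A request counts as one operation, as does an evaluation of the elementary function $\theta_h$. A floating point table of factorials up to $n$ is assumed. One such table serves all tapes.

**PROOF OF LEMMA 6.3.** *What is stored.* When row $i$ is presented, a *provisional value* can be computed at any of its free records. It comes from (ii) if $i=I$. Otherwise it comes from (i), using evaluations or supplied values in row $i+1$. Store $e_i$ and the provisional values for $e_i\le r\le\min(e_i+5q,i)$.

If $i\ge1$, do the following for each power of two $h$ dividing $i$. Cut the row into consecutive $h$-cells beginning at $e_i$, and take the first $30q+1$ of them, or all if there are fewer. Store $e_i$ and, for each cell taken, its position and the numbers (6.1) formed from provisional values. Call this the *summary* $(i,h)$.

Then discard the provisional values of row $i+1$, and every summary $(N,h)$ with $N\ge i+2h$. At most two summaries remain for each $h$. Thus $O(q^3)$ numbers are kept.

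*How $u$ is evaluated.* Let $z=(i,r)$ be free. By (iii), $e_N\le N$ for $i\le N\le I$. Put $x_N=p_{(N,e_N)}$. The *test* $(N,h)$ computes

$$(i+2)\,[\theta_h(p_z)-\theta_h(x_N)]\tag{6.3}$$

to within 1, and is passed if the result exceeds $3q$. So (6.3) exceeds $2q$ if the test is passed, and is at most $4q$ if it is failed.

First make the test $(i,1)$. If it is failed, then $r-e_i\le5q$, because $\theta_1'\ge4/5$. Return the stored provisional value.

Otherwise let $h$ run through $1,2,4,\dots,h^*$, where $h^*$ is the largest power of two not exceeding $i+2$. Let $N_h$ be the multiple of $h$ in $[i+h,i+2h)$, and proceed as follows.

- If $N_h>I$, return $u_*(z)$.
- If $N_h\le I$ and the test $(N_h,h)$ is failed, return the sum of (6.2) over the cells of the summary $(N_h,h)$.
- If the test is passed, go on to the next $h$. After $h^*$, return $u_*(z)$.

*The error.* Let $i\le N\le I$ and $h\le h^*$. For the chain started at $(N,e_N)$, the event of being free at a given time $t$ must meet the event of Lemma 6.1, by (iii). Hence

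$$\theta_h(x_t)\le\theta_h(x_N)+\frac q{i+2},\qquad N\le t\le\min(N+4h,I).\tag{6.4}$$

When $h=h^*$ and $N=N_h$, one has $N+2<4h$. In that case (6.4) holds for all $t\in[N,I]$.

Now start the chain at $z$. Let $\mathcal E$ be the intersection of the events of Lemma 6.1 for $h=1,2,4,\dots,h^*$, with unlimited time for $h^*$. Its complement has probability $O(qe^{-q})$.

If the test $(N,h)$ is passed, then (6.4) shows that on $\mathcal E$ the chain is free from time $N$ through time $\min(i+4h,I)$. For the last test it is free through time $I$. Since $N_1=i+1$ and $N_{2h}<i+4h$, these ranges overlap. So whenever the procedure reaches $h$, the chain is free on $\mathcal E$ throughout $[i,\min(N_h,I)]$.

If $u_*(z)$ is returned, the chain is free on $\mathcal E$ through time $I$. Stop it at time $I$ or at its first nonfree record, whichever comes first. By (i) and (ii),

$$|u(z)-u_*(z)|\le2M\Pr(\mathcal E^c).$$

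Suppose instead that the test $(N,h)$, with $N=N_h$, is failed. On $\mathcal E$ the chain is free through time $N$, and

$$\theta_h(p_{Z_N})-\theta_h(x_N)\le\frac{5q}{i+2}\le\frac{15q}{N+2}.$$

By Lemma 6.2(a), $Z_N$ then lies in one of the summarized cells. Stopping at time $N$ or at the first nonfree record shows that $u(z)$ is within $2M\Pr(\mathcal E^c)$ of $\sum K(z,z')u(z')$, the sum being over those cells.

The weights in this sum are nonnegative and total at most 1. Replacing $u$ by provisional values therefore changes it by no more than their largest error. Provided that error is at most $M$, Lemma 6.2(b) shows that passing to (6.2) adds $O(n^2qMe^{-q})$.

Thus inherited errors are never magnified, and each row adds $O(n^2qMe^{-q})$. By induction the total is $O(n^3qMe^{-q})$, which is below $M$ when $C_0$ is large. The terms summed in (6.1) and (6.2) are at most $n^{O(q)}M$ in absolute value. Floating point arithmetic with $O(q^2)$ bits keeps the rounding errors within the same bound.

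*The cost.* An evaluation involves $O(q)$ tests and $O(q)$ cells, and each cell takes $O(q^2)$ operations. A summary $(i,h)$ is accumulated from $O(q\sqrt h)$ provisional values, one at a time, in $O(q^4\sqrt h)$ operations. There are at most $n/h$ summaries for each $h$, and $\sum h^{-1/2}$ over the powers of two is finite. □

## 7. Solution in nearly quadratic storage

Lemma 6.3 is now applied to (2.2) with small positive thresholds. Their main purpose is to secure condition (iii).

**THEOREM 7.1.** *Let $R$ and $L$ be any distributions on $[0,1]$, and let $0<\varepsilon<1$. Suppose the probabilities $a_R(n,r)$ and $a_L(n,l)$ are given to $C\log^2(n/\varepsilon)$ binary places, where $C$ is a suitable absolute constant. There is a deterministic algorithm which finds $W(o,o)$ to within $\varepsilon$ and outputs all cutoffs of a strategy whose worth is at least $W(o,o)-\varepsilon$. It uses*

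$$n^3(\log(n/\varepsilon))^{O(1)}\ \text{bit operations}\quad\text{and}\quad n^2(\log(n/\varepsilon))^{O(1)}\ \text{bits of working storage}.$$

*The cutoffs can be produced in order of increasing stage, so the strategy can be played within the same bounds.*

**PROOF.** It may be assumed that $\varepsilon$ is a power of $\frac12$. Put

$$\delta=\frac\varepsilon{8n},\qquad\eta=\frac\varepsilon{4n^3},\qquad q=\lceil C_1\log(n/\varepsilon)\rceil,$$

where $C_1$ is a large absolute constant.

*Step 1. Modification of the priors.* Mix each prior with the uniform distribution, giving the latter weight $\delta$. This changes the worth of every strategy by at most $2\delta n=\varepsilon/4$. From now on all notation refers to the mixtures.

The algorithm will choose thresholds $\eta_k\in[\eta,2\eta]$ and find the edges of (2.2) for those thresholds exactly. By Lemma 2.2, the resulting strategy loses at most $\varepsilon/2$ under the mixtures, and so at most $\varepsilon$ under the original priors. Formula (2.6), with $Q$ for $\Delta^-$, gives the original optimal worth to within $3\varepsilon/4$. The approximations to $Q$ obtained below add less than $\varepsilon/4$.

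Put $\pi(z)=(i+1)a_R(z)$. At stages below $n$,

$$\delta\le\pi(z)\le n,\qquad\omega(z,w)\ge\delta^2/n^2,\tag{7.1}$$

and direct calculation gives

$$\rho_z=\frac{p_z\,\pi(\sigma z)}{\pi(z)},\qquad1-\rho_z=\frac{(1-p_z)\,\pi(\varphi z)}{\pi(z)}.\tag{7.2}$$

In particular $\pi(z)$ is an average of $\pi(\sigma z)$ and $\pi(\varphi z)$. So $\pi$ and $\rho_z$, and their counterparts for the left arm, can be tabulated from the input to working precision.

*Step 2. The free records.* Fix $w$ and let $I=n-1-j$. Define

$$e_I=b(I,w),\qquad e_i=\max\{b(i,w),\,b(i,\sigma w)\}\quad(i<I).$$

Call the states with $b(i,w)\le r<e_i$ *explicit*. By Lemma 3.1(b), each stage has at most $n^2$ of them, counting all $w$ together.

At a free record with $i<I$, both $D(z,w)$ and $D(z,\sigma w)$ are positive. Then $T_LQ=0$ by (2.3), and

$$P=T_RP-\eta_k.\tag{7.3}$$

Let $H_k=\eta_k+\dots+\eta_{n-1}$, and put

$$u(z)=\pi(z)\,[P(z,w)+H_{i+j}],\qquad u_*(z)=\pi(z)(\rho_z-\lambda_w).\tag{7.4}$$

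Conditions (i) and (ii) follow from (7.2), (7.3) and $T_R\rho_z=\rho_z$.

To verify (iii), let $z$ be free and $i<N\le I$. Then $e_N=b(N,w')$, where $w'$ is $w$ or $\sigma w$, and in either case $P(z,w')>0$. By (2.4),

$$T_R^{\,N-i}P(z,w')>\eta.$$

Since $P\le1$, the conditional probability under $R$ of a free record at time $N$ exceeds $\eta$. By (7.2), the urn probability of passing from $z$ to $z'$ is the probability under $R$ multiplied by $\pi(z)/\pi(z')\ge\delta/n$. The probability in (iii) therefore exceeds $\eta\delta/n$. This is greater than $2e^{10-q}$ when $C_1$ is large.

*Step 3. What the algorithm holds.* On completion of stage $k$ the algorithm holds the following for each $w$ with $j\le k$, where $i=k-j$:

- the integers $b(i,w)$ and $e_i$;
- an approximation to $P$ at each explicit state;
- the stored numbers of Lemma 6.3.

It holds the mirror images of these for each $z$.

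For the analysis, define $\tilde P$ as follows. It is zero where $P=0$, and it is the stored approximation at explicit states. At free records it equals $P$ if $i=I$, and otherwise satisfies (7.3) exactly. Lemma 6.3 is applied to (7.4) with $\tilde P$ in place of $P$ and with $M=3n$. Conditions (i)–(iii) are unaffected by this replacement.

Define $\tilde Q$ symmetrically, and form $\tilde X$ from $\tilde P$ and $\tilde Q$ as in (2.2). Suppose that the edges at later stages are correct, and that $|\tilde P|,|\tilde Q|\le2$ there. Then, by at most four evaluations at stage $k+1$, the algorithm can compute at any state of stage $k$ a number $\hat X$ with

$$|\hat X-\tilde X|\le\alpha,\qquad\alpha=O(n^4qe^{-q}/\delta).$$

Choose $C_1$ so large that

$$2n^4\alpha/\delta^2<\eta/(12n^3).$$

It will be shown by backward induction that the edges are correct and that

$$\|\tilde P-P\|_k+\|\tilde Q-Q\|_k\le n\alpha(n-k).\tag{7.5}$$

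By (7.1), this also gives $|\tilde P|,|\tilde Q|\le2$.

Assume these statements at all stages after $k$. By (2.5),

$$\|\tilde X-X\|_k\le n\alpha(n-k-1),\tag{7.6}$$

which is trivially true when $k=n-1$. By (7.1), it follows that at every state of stage $k$

$$|\hat X-X|<\eta/(12n^3).\tag{7.7}$$

*Step 4. Completing stage $k$.* For each $w$, scan row $i=k-j$ upward from $r=\max\{b(i+1,w)-1,0\}$, computing $\hat X$. Stop at the first $r$ for which both $\hat X>3\eta$ and $r\ge b(i,\sigma w)$, or at the end of the row. At stage $n-1$, start from $r=0$ and omit the second condition. Make the mirror scans for each $z$.

The scanned states do not depend on $\eta_k$. By Lemma 3.1(a) and (7.7), for any $\eta_k\in[\eta,2\eta]$ they include all explicit states and every edge that lies within its row.

The scans produce at most $2n^3$ values $|\hat X|$. Starting from $[\eta,2\eta)$, repeatedly bisect the interval and keep a half containing no more of these values than the other. Repeat the scans to obtain each count. After $\lceil\log_2(2n^3+1)\rceil$ bisections, the interval contains none of the values and has length at least $\eta/(6n^3)$. Let $\eta_k$ be its midpoint.

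By (7.7), comparing $\hat X$ with $\pm\eta_k$ now decides correctly, at every scanned state, whether $P>0$ and whether $Q>0$. One more scan thus finds the edges. At explicit states store $\hat X-\eta_k$ for $P$, or $-\hat X-\eta_k$ for $Q$. Then present the new rows as in Lemma 6.3, and discard the explicit values of stage $k+1$.

Where $P>0$,

$$|\tilde P-P|\le|\tilde X-X|+\alpha.$$

This is clear at explicit states. At free records $\tilde P=\tilde X-\eta_k$, because $\tilde Q$ vanishes wherever $Q$ does. The same bound holds for $|\tilde Q-Q|$ where $Q>0$. Since $P$ and $Q$ are never both positive, (7.6) gives (7.5).

*Step 5. The cost.* A state scanned for $P$ is of at least one of four kinds.

1. It lies below the edge. There are $O(n^3)$ of these in all, by Lemma 3.1(a) and the size of stage $n-1$.
2. It is explicit. There are at most $n^3$ of these.
3. It is the last of its scan. There are $O(n^3)$ of these.
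4. It has $P>0$ and $\hat X\le3\eta$, and hence $0<P<3\eta$. By (2.4), a positive value of $P$ grows by at least $\eta$ with each success on the right. So there are at most three such states for each $w$ and each failure count $i-r$, and $O(n^3)$ in all.

The same count applies to $Q$. Each scan is made $O(\log n)$ times, and each value of $\hat X$ costs $O(q^3)$ operations. Together with the $O(n^2)$ applications of Lemma 6.3, this makes $O(n^3q^4)$ operations on numbers of $O(q^2)$ bits. The storage is $O(n^2q^3)$ such numbers.

The cutoffs have been produced from the last stage to the first. Their order is reversed by checkpointing (compare Griewank (1992)). Given the saved data at the upper end of a range of stages, compute down to its midpoint and save the data there. Treat the lower half recursively, discard the midpoint data, and then treat the upper half. The algorithm is deterministic, so each repetition gives the same thresholds and edges. At most $O(\log n)$ sets of data are held at once, and each stage is computed $O(\log n)$ times. □

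**REMARK.** The bounds are asymptotic, no attempt has been made to reduce the powers of $q$, and no implementation is reported. Independence of the arms is used in Lemma 2.1, and the restriction to two arms without discounting is used in (2.1). Nothing is claimed outside these assumptions. Whether the optimal first pull alone can be found exactly in substantially fewer than $n^3$ operations is left open.
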